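# Recovering a Hawkes network from timestamps without labels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Continuous-time network data often omit the direction of an event, or its identity altogether. We study a finite, subcritical, linear Hawkes process in which every event time is recorded but event types are coarsened or erased. For continuous kernels, we prove that the law of the recorded events determines the number of active types, the baselines and all kernels, up to an explicit merging of types. No parametric form or genericity condition is needed. We then consider one trajectory of length $T$ with all labels erased. Suppose that the baselines are positive constants, the kernels have known bounded support and Hölder smoothness $s$, no merging is possible, and the conditional intensities are linearly independent. A minimum-distance estimator then selects the number of types and attains the $L^2$ rate $T^{-s/(2s+1)}$, which is also the minimax rate when all labels are observed. For positive exponential kernels on a known number of types that cannot be merged, the rate is $T^{-1/2}$. As an application, we determine exactly when a directed, mutually exciting network reduces to an undirected model with independent dyads.

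*Key words and phrases:* Continuous-time network; Hawkes process; Identifiability; Minimax rate; Superposition.

## 1. Introduction

A continuous-time network is recorded as a list of events, and most models assume that each event comes with a sender and a receiver. This information is often incomplete. A proximity sensor reports no direction, a privacy rule may replace people by departments, and a shared channel delivers only times. It is then natural to ask how much of the generating mechanism can still be learned.

The Hawkes process (Hawkes (1971)) is the standard model for bursts of interaction. Arastuie et al. (2020) attach an independent Hawkes process to each node pair. Shi and Dai (in press) add node heterogeneity in their community heterogeneous Hawkes independent pairs (CHHIP) model. They discard the direction of events, and name as limitations both this step and the independence of dyads. Soliman et al. (2022) and Zhao et al. (2025) allow reciprocal and cross-dyad excitation, but need directed data. The nonparametric theory of Reynaud-Bouret and Schbath (2010), Hansen et al. (2015) and Donnet et al. (2020) also takes the type of every event as known.

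Less is known when types are missing. Stomakhin et al. (2011), Zipkin et al. (2016) and Linderman et al. (2017) give methods for imputing them, and Tizzani (2026) discusses how missing attribution limits inference on memory in temporal networks. Xu et al. (2018) use the fact that Hawkes processes with a common kernel add up to a Hawkes process. The closest identifiability result known to us is that of Bonnet et al. (2024), who study Hawkes processes mixed with Poisson noise. In the univariate exponential case, they show that the spectrum does not identify the parameters, while the full law does. Jin and Huang (2025) and Mossel and Sridhar (2026) treat a different problem, in which some components are absent and the recorded events keep their types.

An analogy can be made with functions of Markov chains (Blackwell and Koopmans (1957)). There, merging the labels of states typically leaves a continuum of indistinguishable chains (Ito et al. (1992)). A Hawkes network might be expected to behave no better, since both its types and its genealogy would be hidden.

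This paper shows that it behaves much better. Consider two colleagues who exchange e-mails. Their directed history involves two baselines and four kernels, which describe follow-ups and replies. Erasing the direction leaves a single list of times. For continuous kernels, the law of this list determines all six objects, up to exchanging the two names, unless messages in both directions have the same total effect on future traffic.

Our main contributions are as follows. First, we classify the finite subcritical networks with continuous kernels that generate the same law of coarsely labelled events. Second, for erased labels, positive constant baselines and compactly supported kernels, we prove a local Lipschitz bound for recovering the network from finitely many observable curves. It requires that no types can be merged and that the intensities are linearly independent. Third, under these conditions, we attain the minimax rate of the fully labelled problem. Finally, we apply the classification to the CHHIP model.

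The rest of the paper is organized as follows. Section 2 reviews the background. Section 3 defines the model and the estimator. Section 4 states the theorems, and Section 5 applies them to undirected networks. Section 6 discusses limitations. All proofs are in the Supplement, which follows the references.

## 2. Background

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$. For $\theta=(\mu,\phi)$, with $\mu\in\mathbb R^d$ and $\phi$ a $d\times d$ matrix of functions, put
$$\|\theta\|^2=\sum_a\mu_a^2+\sum_{a,b}\|\phi_{ab}\|_2^2 .$$
Let $\operatorname{dist}(\theta,\theta')$ be the minimum of $\|\theta-\theta'\|$ over permutations of the $d$ indices of $\theta'$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Multivariate Hawkes process

Let $V$ be a finite set of event types. The counting process $Z_b$ of type $b$ has conditional intensity
$$\lambda_b(t)=\mu_b(t)+\sum_{a\in V}\int_{(-\infty,t)}\phi_{ab}(t-v)\,dZ_a(v).$$
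Thus $\phi_{ab}$ is the effect of type $a$ on type $b$. Put $\Gamma_{ab}=\int_0^\infty\phi_{ab}$ and $\rho_a=\sum_b\Gamma_{ab}$.

We construct the process by the immigration–birth representation (Hawkes and Oakes (1974)). Immigrants of type $a$ arrive as a Poisson process with intensity $\mu_a(t)$. An event of type $a$ at time $t$ produces children of type $b$ as a Poisson process with intensity $\phi_{ab}(\cdot-t)$. An immigrant and its descendants form a *cluster*. If $\Gamma$ has spectral radius below one, cluster sizes have an exponential moment, locally uniformly in $\Gamma$.

Constant baselines give the stationary process. Baselines that vanish for $t<0$ give a process started empty.

### 2.3 CHHIP model

In the CHHIP model, the types are the unordered pairs $\{i,j\}$ of individuals, and individual $i$ has a community $c_i\in[K]$. The pair $\{i,j\}$ has baseline $\lambda_{ic_j}\lambda_{jc_i}$ and self-excitation kernel $\alpha_{c_ic_j}e^{-\beta_{c_ic_j}t}$. All kernels between distinct pairs are zero.

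## 3. Hawkes networks with coarsened labels

### 3.1 Definition

A *network* is a quadruple $(V,\mu,\phi,\ell)$, where $\ell:V\to[L]$ assigns a label to each type. We observe the point process $Y$ that records $(t,\ell(a))$ for every event of type $a$ at time $t$. The case $L=1$ erases all labels. Independent label noise is included, by splitting each type into one copy for each label it can receive.

One kind of information is necessarily lost.

**Definition 1.** A partition of $V$ is *lumpable* if $\ell$ is constant on each cell and, for all cells $\mathcal A$ and $\mathcal B$, the function $\sum_{b\in\mathcal B}\phi_{ab}$ is the same for every $a\in\mathcal A$. The *quotient* network has the cells as types, with
$$\mu_{\mathcal A}=\sum_{a\in\mathcal A}\mu_a,\qquad \phi_{\mathcal A\mathcal B}=\sum_{b\in\mathcal B}\phi_{ab}\quad(a\in\mathcal A).$$
A network is *reduced* if its only lumpable partition consists of singletons.

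The terminology follows Kemeny and Snell (1960). For a lumpable partition, the offspring law at the level of cells depends only on the parent's cell. The quotient therefore generates the same law of $Y$.

To find the coarsest lumpable partition, start from the partition by labels and repeatedly split cells according to the sums in Definition 1. Every lumpable partition refines each stage of this procedure. The quotient by the final partition is reduced, and we call it the *reduction* of the network.

### 3.2 Estimation procedure

Let $L=1$. Suppose that the process starts empty at time $0$, has constant baselines thereafter, and is observed at times $t_1<t_2<\cdots$ in $[0,T]$. Suppose also that the kernels vanish beyond a known $A$.

The idea is to weight each pair of events by the pattern of events around it. The weight acts as a substitute for the missing types. Let $h_1,h_2,\dots$ list all continuous, piecewise linear functions $\mathbb R\to[0,1]$ with rational knots and rational values at the knots that equal one outside a bounded set. Allowing repetitions, arrange that $h_k=1$ outside $[-k,k]$.

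For the stationary process with parameter $\theta$, define $g_k(\theta)=E\prod_i h_k(t_i)$. Define the curve $G_k(\theta)$ on $[0,A]$ by
$$E\sum_{i<j}1_{\{0\le t_i\le1\}}\,f(t_j-t_i)\prod_{l\ne i,j}h_k(t_l-t_i)=\int_0^A f(r)\,G_k(\theta)(r)\,dr$$
for bounded $f$ supported on $[0,A]$.

Given a smoothness index $s>0$, put $J=\lceil T^{1/(2s+1)}\rceil$. Let $\Pi_J$ be the orthogonal projection onto piecewise polynomials of degree less than $s$ on $J$ equal cells of $[0,A]$. For an orthonormal basis $(f_u)$ of this space, put $e_J(r)=\sum_u f_u(r)f_u$. The empirical statistics are
$$\hat g_k=\frac1T\int_0^T\prod_i h_k(t_i-t)\,dt,\qquad
\hat G_k=\frac1T\sum_{\substack{i<j\\ t_j-t_i\le A}}e_J(t_j-t_i)\prod_{l\ne i,j}h_k(t_l-t_i).$$
We compare them with the model through
$$R_T(\theta)^2=\sum_{k\ge1}2^{-k}\Big\{|\hat g_k-g_k(\theta)|^2+\|\hat G_k-\Pi_JG_k(\theta)\|_2^2\Big\}.$$

Let $\Theta_d$ be the parameter space with $d$ types given in Assumption 2 below. Define $\hat d$ as the smallest $d$ with $\min_{\Theta_d}R_T\le(J/T)^{1/4}$, and $\hat\theta$ as a minimizer of $R_T$ over $\Theta_{\hat d}$. If no such $d$ exists, define them arbitrarily.

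## 4. Theoretical analysis

### 4.1 Identifiability

**Assumption 1.** The set $V$ is finite. The kernels are nonnegative, continuous on $[0,\infty)$ and integrable, and $\Gamma$ has spectral radius below one. The baselines are nonnegative, bounded and measurable. Every type is *active*: it can be reached, along a possibly empty path of nonzero kernels, from a type whose baseline is not almost everywhere zero.

Inactive types produce no events and may be deleted. Assumption 1 allows exponential, shifted power-law and arbitrary continuous kernels, including kernels that are positive at lag zero. It also allows unknown time-varying baselines.

**Theorem 1.** *Two networks satisfying Assumption 1 generate the same law of $Y$ if and only if their reductions are isomorphic. Here an isomorphism is a bijection of types that preserves the labels, the kernels and, almost everywhere, the baselines.*

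The proof is in S1–S3. The two networks need not have the same number of types. For example, if the functions $\sum_b\phi_{ab}$ are distinct, the network is reduced, and unlabelled timestamps determine it among all reduced networks.

The timing of events is essential. If all the $\rho_a$ are equal, cluster sizes have the same law as in a process with one type. Theorem 1 still separates the types whenever their kernels prevent merging.

The theorem resembles the result that tree homomorphism counts determine a graph up to colour refinement (Dvořák (2010); Dell et al. (2018)). Here, however, individual trees are unobserved. We instead let many events accumulate at finitely many times, which turns cluster densities into exponentials of power series. Moving the immigrant in time varies these series within a finite-dimensional space, and a transcendence theorem of Ax (1971) then rules out cancellation. The idea of identifying hidden units through the independence of nonlinear functions is familiar from Fefferman (1994). Marcotte and Bruna (2026) apply Ax's theorem to a different problem about neural networks.

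### 4.2 Stability and rates of estimation

In this subsection $L=1$. Fix $A>0$, $B>1$ and $s>0$.

**Assumption 2.** The parameter $\theta=(\mu,\phi)$ belongs to the following set $\Theta_d$. There are $d$ types, with constant baselines in $[1/B,B]$. The kernels are nonnegative, vanish on $[A,\infty)$, and have $s$-Hölder norm at most $B$ on $[0,A]$. The spectral radius of $\Gamma$ is at most $1-1/B$.

**Assumption 3.** The network is reduced.

**Assumption 4.** If $\xi\in\mathbb R^d$ satisfies $\sum_b\mu_b\xi_b=0$ and $\sum_b\phi_{ab}\xi_b\equiv0$ for every $a$, then $\xi=0$.

Assumption 2 makes $\Theta_d$ compact in the uniform norm. Assumption 3 is necessary for recovering all $d$ types. Assumption 4 says that the conditional intensities are linearly independent, and it holds whenever $\Gamma$ is invertible. Assumptions 3 and 4 are open conditions.

**Theorem 2.** *Let $\theta^0$ satisfy Assumptions 2–4. There are an integer $k_0$, a constant $C$ and a neighbourhood of $\theta^0$ in $\Theta_d$ on which*
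$$\|\theta-\theta'\|\le C\sum_{k\le k_0}\Big\{|g_k(\theta)-g_k(\theta')|+\|G_k(\theta)-G_k(\theta')\|_2\Big\}.$$

The proof is in S4 and S5. Finitely many functions of one variable thus control all $d^2$ kernels, with no loss of derivatives. An inequality of this kind underlies the work of De Castro et al. (2016) on nonparametric hidden Markov models. Here it gives the following result.

**Theorem 3.** *Put $\varepsilon_T=T^{-s/(2s+1)}$.*

*(a) Let $\Theta^\circ$ be a compact subset of $\Theta_d$ whose members satisfy Assumptions 3 and 4. Then*
$$\lim_{C\to\infty}\limsup_{T\to\infty}\sup_{\theta\in\Theta^\circ}P_\theta\big\{\hat d\ne d\ \text{ or }\ \operatorname{dist}(\hat\theta,\theta)>C\varepsilon_T\big\}=0 .$$

*(b) Let $\theta^0\in\Theta_d$ be reduced, with Hölder norms below $B$ and spectral radius below $1-1/B$. For every neighbourhood $U$ of $\theta^0$ in $\Theta_d$, there is $c>0$ such that*
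$$\liminf_{T\to\infty}\inf_{\check\theta}\sup_{\theta\in U}P_\theta\big\{\operatorname{dist}(\check\theta,\theta)>c\varepsilon_T\big\}>0,$$
*even if $\check\theta$ may use $d$ and the type of every event.*

The proof is in S6. Part (b) is a standard lower bound, included so that both parts concern the same experiment. Near a network satisfying the conditions of both parts, erasing every label does not change the minimax rate.

For exponential kernels, neither bounded support nor Assumption 4 is needed.

**Theorem 4.** *Let $d$ be known and $\phi_{ab}(t)=\alpha_{ab}e^{-\beta_{ab}t}$. Let $(\mu,\alpha,\beta)$ range over a compact set of subcritical parameters with positive entries, and suppose that the true network is in this set and is reduced. Then a minimizer of $\sum_k2^{-k}|\hat g_k-g_k|$ over this set has error $O_P(T^{-1/2})$, up to a permutation of types.*

The proof is in S7.

## 5. Application to undirected networks

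We first determine when aggregation stays within the Hawkes class.

**Corollary 1.** *Under Assumption 1, $Y$ has the law of a network that satisfies Assumption 1 and has at most one type per label if and only if the partition by labels is lumpable.*

Now let the types be the directed pairs $ij$ of individuals, with positive constant baselines and arbitrary mutual excitation satisfying Assumption 1. Give $ij$ and $ji$ the same label.

**Corollary 2.** *The undirected dyads are independent univariate Hawkes processes with kernels $\varphi_{\{i,j\}}$ satisfying Assumption 1 if and only if all kernels between distinct dyads vanish and*
$$\phi_{ij,ij}+\phi_{ij,ji}=\phi_{ji,ji}+\phi_{ji,ij}=\varphi_{\{i,j\}}.$$
*If the dyads do not interact and the two sums differ for some dyad, then its undirected timestamps determine both baselines and all four kernels, up to exchanging $i$ and $j$.*

Shi and Dai (in press) take the self-exciting and reciprocal effects to be equal. Corollary 2 shows that their undirected model needs only equal *total* effects in the two directions. When these totals differ, the bivariate extension that they suggest is identifiable without collecting directions. Theorems 3 and 4 give rates for it under their stated conditions.

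Some community structure survives even complete anonymization.

**Corollary 3.** *Consider CHHIP models with positive baselines, $0<\alpha_{ab}<\beta_{ab}$, at least two individuals in each community, and distinct pairs $(\alpha_{ab},\beta_{ab})$ for $a\le b$. Within this class, the law of the pooled timestamps determines $K$, the set of these pairs, and the total baseline attached to each pair.*

## 6. Discussion

Under the conditions of Section 4, unlabelled timestamps determine a Hawkes network up to merging, and they do so at the labelled minimax rate. These statements concern the mechanism. They do not assert that the type of an individual event can be recovered.

The results have several limits. Every event must be recorded, and the set of types must be finite. The proof of Theorem 1 uses continuity and does not cover histogram kernels. We have not determined the nonparametric rate when Assumption 4 fails. The constants in Theorems 2 and 3 are not explicit and may grow quickly with $d$. Finally, the estimator uses $A$, $B$ and $s$ and requires a nonconvex minimization. We make no claim about its computational cost or its performance in small samples.

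## References

Arastuie, M., S. Paul, and K. Xu (2020). CHIP: a Hawkes process model for continuous-time networks with scalable and consistent estimation. *Advances in Neural Information Processing Systems 33*, 16983–16996.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics 93*, 252–268.

Blackwell, D. and L. Koopmans (1957). On the identifiability problem for functions of finite Markov chains. *Annals of Mathematical Statistics 28*, 1011–1015.

Bonnet, A., F. Cheysson, M. Martinez Herrera, and M. Sangnier (2024). Spectral analysis for noisy Hawkes processes inference. *arXiv:2405.12581*.

Daley, D. J. and D. Vere-Jones (2008). *An Introduction to the Theory of Point Processes*, Volume II. Springer.

De Castro, Y., É. Gassiat, and C. Lacour (2016). Minimax adaptive estimation of nonparametric hidden Markov models. *Journal of Machine Learning Research 17*(111).

Dell, H., M. Grohe, and G. Rattan (2018). Lovász meets Weisfeiler and Leman. In *ICALP 2018*.

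Donnet, S., V. Rivoirard, and J. Rousseau (2020). Nonparametric Bayesian estimation for multivariate Hawkes processes. *The Annals of Statistics 48*, 2698–2727.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory 64*, 330–342.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana 10*, 507–555.

Hansen, N. R., P. Reynaud-Bouret, and V. Rivoirard (2015). Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli 21*, 83–143.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika 58*, 83–90.

Hawkes, A. G. and D. Oakes (1974). A cluster process representation of a self-exciting process. *Journal of Applied Probability 11*, 493–503.

Ito, H., S. Amari, and K. Kobayashi (1992). Identifiability of hidden Markov information sources and their minimum degrees of freedom. *IEEE Transactions on Information Theory 38*, 324–333.

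Jin, S. and B. Huang (2025). Causal structure learning in Hawkes processes with complex latent confounder networks. *arXiv:2508.11727*.

Kemeny, J. G. and J. L. Snell (1960). *Finite Markov Chains*. Van Nostrand.

Kirby, J. (2010). Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society 42*, 879–890.

Last, G. and M. Penrose (2018). *Lectures on the Poisson Process*. Cambridge University Press.

Linderman, S. W., Y. Wang, and D. M. Blei (2017). Bayesian inference for latent Hawkes processes. *NIPS Workshop on Advances in Approximate Bayesian Inference*.

Marcotte, S. and J. Bruna (2026). Universal interpolation for deep residual self-attention networks. *arXiv:2610.01981*.

Mossel, E. and A. Sridhar (2026). Detecting mutual excitations in non-stationary Hawkes processes. *arXiv:2601.11717*.

Reynaud-Bouret, P. and S. Schbath (2010). Adaptive estimation for Hawkes processes; application to genome analysis. *The Annals of Statistics 38*, 2781–2822.

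Shi, H. and W. Dai (in press). A community Hawkes model for continuous-time networks with interaction heterogeneity. *Statistica Sinica*. doi:10.5705/ss.202022.0353.

Soliman, H., L. Zhao, Z. Huang, S. Paul, and K. S. Xu (2022). The multivariate community Hawkes model for dependent relational events in continuous-time networks. In *International Conference on Machine Learning*, pp. 20329–20346.

Stanley, R. P. (1999). *Enumerative Combinatorics*, Volume 2. Cambridge University Press.

Stomakhin, A., M. B. Short, and A. L. Bertozzi (2011). Reconstruction of missing data in social networks based on temporal patterns of interactions. *Inverse Problems 27*, 115013.

Tizzani, M. (2026). Fundamental limits to identifying node and tie memory in temporal networks: marginal artefacts and spreading dynamics. *arXiv:2609.10399*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

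Xu, H., D. Luo, X. Chen, and L. Carin (2018). Benefits from superposed Hawkes processes. In *AISTATS 2018*.

Zhao, L., H. Soliman, K. S. Xu, and S. Paul (2025). Spectral clustering for dependent community Hawkes process models of temporal networks. *arXiv:2505.21845*.

Zipkin, J. R., F. P. Schoenberg, K. Coronges, and A. L. Bertozzi (2016). Point-process models of social network interactions: parameter estimation and missing data recovery. *European Journal of Applied Mathematics 27*, 502–529.

---

# Supplement

## S1. Cluster densities

A *word* is a finite sequence $\omega=((t_1,l_1),\dots,(t_n,l_n))$ of times and labels with $t_1\le\dots\le t_n$. Integration $d\omega$ uses Lebesgue measure for the times and counting measure for the labels and the length.

Let $\mathcal H$ be the set of continuous $h:\mathbb R\times[L]\to[0,1]$ that equal one outside a bounded set. Write $h(\omega)=\prod_ih(t_i,l_i)$. When $L=1$, each $h\in\mathcal H$ is a uniform limit of functions $h_k$ that equal one outside a common bounded set. By dominated convergence, the integral identities below hold for all $h\in\mathcal H$ once they hold for all $h_k$.

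Put $\tilde\phi_{ab}=e^{-\rho_b}\phi_{ab}$ and $\tilde\mu_a=e^{-\rho_a}\mu_a$. For $t\le t_1$, define
$$F_a(t;\omega)=\sum_{\substack{b_1,\dots,b_n\\ \ell(b_i)=l_i}}\ \prod_{i=1}^n\Big\{\tilde\phi_{ab_i}(t_i-t)+\sum_{j<i}\tilde\phi_{b_jb_i}(t_i-t_j)\Big\},\tag{S.1}$$
with value one on the empty word.

The descendants of an event of type $a$ at time $t$ have total compensator $\rho_a+\sum_i\rho_{b_i}$. By the point-process likelihood formula, their recorded word has probability density $e^{-\rho_a}F_a(t;\omega)$. Recorded clusters therefore form a Poisson process with intensity $q$, where
$$q\big((t,l)\omega\big)=\sum_{a:\ell(a)=l}\tilde\mu_a(t)F_a(t;\omega),\qquad \log E\,h(Y)=\int\{h(\omega)-1\}\,q(\omega)\,d\omega.\tag{S.2}$$

Write $a\sim b$ if $\ell(a)=\ell(b)$ and $F_a=F_b$. In that case $\rho_a=\rho_b$, because both densities integrate to one.

We repeatedly extend identities from almost all words to all words, including those with tied times. To do so, replace $t_i$ by $t_i+\epsilon_i$, with $0<\epsilon_1<\dots<\epsilon_n$ tending to zero and avoiding the exceptional null set. Every lag then approaches its limit from above. Thus right-continuity of the functions of the lags is sufficient.

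**Lemma S1.** *Let $\nu$ be a function on nonempty words. Suppose that, for every $h\in\mathcal H$, the function $\{1-h(\omega)\}\nu(\omega)$ is integrable with integral zero. Then $\nu=0$ almost everywhere.*

*Proof.* Subtract the identity for $h$ from that for $hh_0$. This gives $\int h(\omega)\{1-h_0(\omega)\}\nu(\omega)\,d\omega=0$. A finite measure on point configurations is determined by its Laplace functional (Daley and Vere-Jones (2008), Section 9.4). Applying this to the positive and negative parts shows that $(1-h_0)\nu=0$ almost everywhere. A countable family of choices of $h_0$ completes the proof. ∎

Expanding (S.1) chooses a type and an earlier parent for each letter. Thus $F_a$ is a sum over typed trees in which parents precede children. The weight of a tree is the product of $\tilde\phi$ over its edges.

Fix a word $D=((x_1,l_1),\dots,(x_p,l_p))$, called a *design*. For $\mathbf n\in\mathbb N^p$, let $D^{\mathbf n}$ repeat its $j$th letter $n_j$ times. Introduce formal variables $H=(H_1,\dots,H_p)$. Let $\eta_{jb}\in\mathbb R[[H]]$ be the series whose coefficient of $H^{\mathbf n}/\mathbf n!$ is the total weight of trees on $D^{\mathbf n}$ rooted at a copy of letter $j$ with type $b$. Its constant term is zero. Define
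$$W_a(t)=\sum_{j:x_j\ge t}\sum_b\tilde\phi_{ab}(x_j-t)\,\eta_{jb}.\tag{S.3}$$
Setting $H_j=0$ in any of these series deletes letter $j$ from the design.

**Lemma S2.** *For $t\le r\le x_1$,*
$$\sum_{\mathbf n}F_a(t;D^{\mathbf n})\frac{H^{\mathbf n}}{\mathbf n!}=e^{W_a(t)},\tag{S.4}$$
$$\sum_{\mathbf n}F_a\big(t;(r,l)D^{\mathbf n}\big)\frac{H^{\mathbf n}}{\mathbf n!}=e^{W_a(t)}\sum_{b:\ell(b)=l}\tilde\phi_{ab}(r-t)\,e^{W_b(r)}.\tag{S.5}$$

*Proof.* Removing the root partitions the positions of $D^{\mathbf n}$ into trees. A part containing $m_j$ copies of letter $j$, for each $j$, is order-isomorphic to $D^{\mathbf m}$. Its total weight, including the edge to the removed root, is the coefficient of $H^{\mathbf m}/\mathbf m!$ in $W_a(t)$. The exponential formula (Stanley (1999), Section 5.1) gives (S.4). In (S.5), the first letter must be a child of the root. Each remaining tree attaches to one of these two vertices. ∎

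## S2. Separating the types

We use the following consequence of Theorem 3 of Ax (1971). *If $f_1,\dots,f_n\in\mathbb C[[H]]$ have zero constant terms and are linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n$ over $\mathbb C$.*

**Lemma S3.** *Let $E$ be a finite-dimensional subspace of $\mathbb C[[H]]$, and let $E_0$ consist of its members with zero constant term. Suppose that $(P^k,W^k)\in E^m\times E_0^m$ converges to $(P^0,W^0)$. Suppose that for every $k\ge1$,*
$$\sum_{i=1}^mP_i^ke^{W_i^k}=0,\qquad W_i^k-W_j^k\ne W_i^0-W_j^0\quad(i\ne j).$$
*Then $P^0=0$.*

*Proof.* The first step is a standard predimension argument; see Kirby (2010). Let $\mathbb K$ be the field generated by $E$ over $\mathbb C$. It has finite transcendence degree. For a finite-dimensional $\mathbb Q$-subspace $U$ of $E_0$, put
$$\Delta(U)=\dim_{\mathbb Q}U-\operatorname{trdeg}_{\mathbb K}\mathbb K(e^U),$$
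where $e^U=\{e^u:u\in U\}$. Ax's theorem gives $\Delta(U)\le\operatorname{trdeg}_{\mathbb C}\mathbb K$. Choose $U$ to maximize the integer $\Delta(U)$. This set $U$ is countable.

If $f_1,\dots,f_n\in E_0$ are $\mathbb Q$-independent modulo $U$, maximality forces $e^{f_1},\dots,e^{f_n}$ to be algebraically independent over $\mathbb K(e^U)$. Now let $W_1,\dots,W_m\in E_0$ be distinct modulo $U$. After clearing denominators, we can write their exponentials as distinct Laurent monomials in such $e^{f_j}$, multiplied by elements of $e^U$. Hence $e^{W_1},\dots,e^{W_m}$ are linearly independent over $\mathbb K$.

Next consider
$$\mathcal Z=\Big\{(P,W)\in E^m\times E_0^m:\ \sum_iP_ie^{W_i}=0\Big\}.$$
Each coefficient of the sum, as a series in $H$, is a polynomial in the coordinates of $(P,W)$. Thus $\mathcal Z$ is an algebraic set and has finitely many irreducible components. One component $\mathcal Z_1$ contains infinitely many of the points $(P^k,W^k)$, and therefore contains their limit.

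For $i\ne j$, the map $W_i-W_j$ is nonconstant on $\mathcal Z_1$. The points at which some such difference belongs to $U$ form a countable union of proper subvarieties of $\mathcal Z_1$. By Baire's theorem, their complement is dense in $\mathcal Z_1$. On that complement, the first step gives $P=0$. Hence $P=0$ throughout $\mathcal Z_1$. ∎

**Lemma S4.** *Fix a time $t$ and pairwise inequivalent types $a_1,\dots,a_m$ with a common label. Every design $D_0$ with times at least $t$ is a subword of a design $D$, also with times at least $t$, that has the following property.*

*Suppose that the series $P_i(\tau)$, $\tau\ge0$, lie in a fixed finite-dimensional space, that $P_i(\tau)\to P_i(0)$ as $\tau\downarrow0$, and that*
$$\sum_iP_i(\tau)\,e^{W_{a_i}(t-\tau)}=0\qquad(\tau>0).$$
*Then $P_i(0)=0$ for every $i$.*

*Proof.* Fix $i\ne j$. Since $F_{a_i}\ne F_{a_j}$, (S.4) gives a design with times at least $t$ for which $W_{a_i}(t)\ne W_{a_j}(t)$. Choose a coefficient $f(\tau)$ of $W_{a_i}(t-\tau)-W_{a_j}(t-\tau)$ with $f(0)\ne0$.

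By (S.3), $f$ is continuous and integrable on $[0,\infty)$. Hence $f(\tau_1)\ne f(0)$ for some $\tau_1>0$. Let $\tau^*$ be the last point of $[0,\tau_1]$ at which $f=f(0)$. Shifting the design forward by $\tau^*$, we obtain
$$W_{a_i}(t-\tau)-W_{a_j}(t-\tau)\ne W_{a_i}(t)-W_{a_j}(t)\quad\text{for all small }\tau>0.\tag{S.6}$$

Merge these designs, over all pairs $i\ne j$, with $D_0$. The merged design satisfies (S.6) for every pair, since each constituent is recovered by setting variables to zero. The series $W_a(t-\tau)$ vary continuously in the span of the $\eta_{jb}$. Apply Lemma S3 along a sequence $\tau\downarrow0$. ∎

**Lemma S5.** *(a) If real numbers $c_a$ satisfy $\sum_{a:\ell(a)=l}c_aF_a(t;\omega)=0$ for some $t$ and all $\omega$, then they sum to zero over each equivalence class with label $l$.*

*(b) The equivalence classes form a lumpable partition.*

*Proof.* For (a), group equivalent types. By translation invariance, the identity holds for every $t$. Apply (S.4) and Lemma S4 with constant $P_i$.

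For (b), let $a\sim a'$. Comparing (S.5) for $a$ and $a'$ at $t=0$, and dividing by $e^{W_a(0)}=e^{W_{a'}(0)}$, gives
$$\sum_{b:\ell(b)=l}\{\tilde\phi_{ab}(r)-\tilde\phi_{a'b}(r)\}\,e^{W_b(r)}=0$$
for all designs with times at least $r$. By (a), the coefficients sum to zero over each class. Since $\rho_b$ is constant on a class, the same holds with $\phi$ in place of $\tilde\phi$. ∎

In particular, the types of a reduced network are pairwise inequivalent.

## S3. Proofs of Theorem 1 and the corollaries

A quotient satisfies Assumption 1. Indeed, it inherits continuity and activity, and its branching matrix represents $\Gamma$ on the invariant subspace of vectors constant on cells. As noted in Section 3.1, it generates the same law of $Y$. This proves sufficiency.

For necessity, we may suppose that both networks are reduced. Form their disjoint union on $V\cup V'$, with zero kernels between the two parts. By Lemma S5(b), the relation $\sim$ defines a lumpable partition of the union, and hence of each part. Each class therefore contains at most one type from $V$ and at most one from $V'$. Call two types *matched* if they share a class.

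Equality of the laws, (S.2) and Lemma S1 give $q=q'$ almost everywhere. Thus, for almost every $t$ and all $l$ and $\omega$,
$$\sum_{a\in V:\ell(a)=l}\tilde\mu_a(t)F_a(t;\omega)=\sum_{a'\in V':\ell(a')=l}\tilde\mu'_{a'}(t)F_{a'}(t;\omega).$$
By Lemma S5(a), every type with nonzero baseline is matched. Matched types have equal $\rho$, so they have equal baselines almost everywhere.

Suppose that $a$ is matched with $a'$ and that $\phi_{ab}\ne0$. Lumpability, applied to the class of $b$, shows that $b$ has a match $b'$ and that $\phi_{ab}=\phi'_{a'b'}$. The same argument applies with the networks exchanged. Every type is active, so every type is matched, and the matching is an isomorphism. This proves Theorem 1. ∎

A network with at most one type per label is reduced. Corollary 1 follows, and so does the first assertion of Corollary 2. For the second assertion, a network with two types and one label is reduced exactly when its two row sums differ.

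For Corollary 3, the kernel matrix is diagonal. Its coarsest lumpable partition groups the dyads with equal kernels. The reduction therefore has $K(K+1)/2$ types, with the stated kernels and total baselines. ∎

## S4. Linearized uniqueness

From now on, $L=1$ and the baselines are positive constants. Population quantities refer to the stationary process. Fix $h\in\mathcal H$, put $g_h=E\,h(Y)$, and define
$$(\Phi f)_a(t)=\sum_b\int_0^\infty\phi_{ab}(r)f_b(t+r)\,dr,\qquad(\Phi^*f)_b(t)=\sum_a\int_0^\infty\phi_{ab}(r)f_a(t-r)\,dr.$$

Let $y_a(t)$ be the expected product of $h$ over the descendants of an event of type $a$ at time $t$. Put $X_a=hy_a$. We also write $X$ for componentwise multiplication by $X$. The Poisson offspring law gives
$$y=e^{\Phi(X-1)},\qquad\log g_h=\sum_a\mu_a\int(X_a-1)\,dt.$$
Define $m=(I-\Phi^*X)^{-1}\mu$. Its Neumann series sums over lines of ancestors. Each ancestor contributes a factor $X$, accounting for itself and all its other descendants.

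**Lemma S6.** *Near a network satisfying Assumption 1, the maps from $\theta$ to $X$, $y$, $m$ and $g_h$ extend to real-analytic maps on $\mathbb R^d\times(L^1)^{d\times d}$. The first three take values in bounded continuous functions.*

*Proof.* The function $x=X-1$ belongs to $C_b\cap L^1$, because $|x_a(t)|$ is bounded by the expected number of events of the cluster in $\{h\ne1\}$. It solves $x=he^{\Phi x}-1$. This equation is analytic in $(\phi,x)$ on $L^1\times(C_b\cap L^1)$, and its derivative in $x$ is $I-X\Phi$.

Since $0\le X\le1$, the norm of $(X\Phi)^k$ on $C_b$ or on any $L^p$ is at most the sum of the entries of $\Gamma^k$. The derivative is therefore invertible. The same estimate applies to $I-\Phi X$ and $I-\Phi^*X$.

The implicit function theorem gives an analytic branch of solutions. For two nonnegative kernels, the probabilistic solutions satisfy
$$|x-x'|\le\Phi|x-x'|+|(\Phi-\Phi')x'|.$$
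They therefore depend continuously on the kernel and lie on this branch. The claims for $y$, $m$ and $g_h$ follow. ∎

**Lemma S7.** *Let the network satisfy Assumptions 1 and 3. Let $\delta=(\delta\mu,\delta\phi)$, where $\delta\phi$ is integrable and right-continuous. If $Dg_k(\theta)\delta=0$ for every $k$, then $\delta=0$.*

*Proof.* A dot denotes the derivative in direction $\delta$. We first justify
$$D\log g_h(\theta)\,\delta=\int\{h(\omega)-1\}\,\dot q(\omega)\,d\omega.\tag{S.7}$$
By linearity, it suffices to take $\delta\ge0$. For complex $|z|\le\epsilon$ and words of length $n$, (S.1) gives
$$|q_{\theta+z\delta}|\le e^{C\epsilon n}q_{\theta+\epsilon\delta}.$$
For small $\epsilon$, the right side is integrable over words meeting any bounded interval, by the exponential moment of cluster sizes. Thus the integral in (S.2) is holomorphic in $z$, and Cauchy's estimate permits differentiation under it. This proves (S.7) with absolute convergence.

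Lemma S1 now gives $\dot q=0$ almost everywhere, and right-continuity extends this to all words. Differentiating (S.4), we obtain
$$\sum_a\big\{\dot{\tilde\mu}_a+\tilde\mu_a\dot W_a(t)\big\}e^{W_a(t)}=0\qquad(t\le x_1).$$
The series $\dot W_a(t-\tau)$ lie in the span of the $\eta_{jb}$ and $\dot\eta_{jb}$, and are right-continuous in $\tau$. Lemma S4, followed by deletion of the added letters, shows that each expression in braces vanishes for every design.

The constant terms give $\dot{\tilde\mu}_a=0$. Since $\tilde\mu_a>0$, we also have $\dot W_a=0$, and hence $\dot F_a=0$. Differentiating (S.5) now gives
$$\sum_b\dot{\tilde\phi}_{ab}(r)\,e^{W_b(r)}=0.$$
Lemma S5(a) yields $\dot{\tilde\phi}=0$, that is, $\delta\phi_{ab}=\phi_{ab}\dot\rho_b$. Integrating and summing over $b$ gives $\dot\rho=\Gamma\dot\rho$. Subcriticality forces $\dot\rho=0$, and therefore $\delta=0$. ∎

The next lemma concerns a single lag. Define
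$$M_h^{ab}(r)=g_h\,m_a(0)\,y_a(0)\,y_b(r).$$

**Lemma S8.** *Under Assumptions 1, 3 and 4, fix $r\ge0$. If $\sum_{a,b}\gamma_{ab}M_{h_k}^{ab}(r)=0$ for every $k$, then $\gamma=0$.*

*Proof.* Expand $m$ over ancestral lines and $y$ over descendants. This gives
$$m_a(0)y_a(0)y_b(r)=\int h(\omega)\,\nu^{ab}(\omega)\,d\omega.$$
Here $\nu^{ab}(\omega)$ sums over pairs of trees whose unmarked vertices partition $\omega$. The first tree contains a marked vertex of type $a$ at time $0$, and its root carries the factor $\tilde\mu$. The second is rooted at a marked vertex of type $b$ at time $r$ and carries the factor $e^{-\rho_b}$.

Taking $h=1$ shows that $\nu^{ab}$ is integrable. Uniqueness of Laplace functionals gives $\sum\gamma_{ab}\nu^{ab}=0$ almost everywhere. We extend this identity to all words as in S1, placing a letter tied with a marked vertex after that vertex. For a design, put
$$\xi_a=e^{W_a(0)}\sum_b\gamma_{ab}e^{-\rho_b}e^{W_b(r)}.$$

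Fix a design $D_0$ with times at least $r$. On its words, the marked vertex of type $a$ must be a root. Hence
$$\sum_a\tilde\mu_a\xi_a=0.\tag{S.8}$$

Next take any design $D$, and prefix its words with a letter at a time $t<0$, where $t\le x_1$. This letter must be the root of the first tree. Summing over its type $c$, we obtain
$$\sum_c\tilde\mu_c\,e^{W_c(t)}\sum_a\xi_a\Big\{\tilde\phi_{ca}(-t)+\sum_{j,b}\tilde\phi_{cb}(x_j-t)\,\zeta^a_{jb}\Big\}=0.\tag{S.9}$$
The first term in braces covers the case in which the marked vertex is a child of the root. In the second term, $\zeta^a_{jb}$ counts trees rooted at letter $j$ with type $b$ that have an additional leaf of type $a$ at time $0$. The descendants of that leaf are already counted in $\xi_a$.

The series $\zeta^a_{jb}$ and $\xi_a$ do not depend on $t$. Also, $\zeta^a_{jb}$ vanishes if the design has no letter before time $0$. Thus the coefficients of $e^{W_c(t)}$ in (S.9) vary continuously in a finite-dimensional space.

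For a given $t<0$, extend $D_0$ by Lemma S4 and apply that lemma to (S.9). Then delete the added letters. For the design $D_0$, this gives
$$\sum_a\tilde\phi_{ca}(-t)\,\xi_a=0\qquad\text{for every }c\text{ and }t<0.\tag{S.10}$$
By (S.8) and (S.10), Assumption 4 applies to each coefficient of the vector $(e^{-\rho_a}\xi_a)_a$. Hence $\xi_a=0$, and so $\sum_b\gamma_{ab}e^{-\rho_b}e^{W_b(r)}=0$ for every $D_0$. Lemma S5(a) gives $\gamma=0$. ∎

## S5. Proof of Theorem 2

*Step 1: the form of the curves.* Extend $\phi$ by zero to negative lags. Put
$$\kappa(t)=\sum_am_a(t)y_a(t),\qquad v^r=(I-\Phi X)^{-1}\{\phi(r-\cdot)\,y(r)\}.$$
The function $v_a^r(t)$ sums over lines of descent from type $a$ at time $t$ to a marked event at time $r$.

Two events at times $0<r$ can be related in three ways. They lie in different clusters, or the first is an ancestor of the second, or they have an earlier last common ancestor. Applying the Mecke formula for Poisson processes to these cases shows that the curve with weight $h$ is
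$$G_h(r)=g_h\Big\{\kappa(0)\kappa(r)+\sum_am_a(0)y_a(0)v_a^r(0)+\sum_a\int m_aX_av_a^0v_a^r\,dt\Big\}.$$
Substituting
$$v^r(0)=\phi(r)y(r)+\int_0^A\phi(t)X(t)v^r(t)\,dt$$
gives
$$G_h(r)=\sum_{a,b}M_h^{ab}(r)\,\phi_{ab}(r)+S_h(r),\tag{S.11}$$
where $S_h$ collects the remaining terms.

Work in the Hilbert space $\mathbb R^d\times L^2[0,A]^{d\times d}$. Translation is continuous in $L^2$, so Lemma S6 shows that $\theta\mapsto(v^r)_{0\le r\le A}$ is analytic into $C([0,A];L^2(\mathbb R))$. By the Cauchy–Schwarz inequality, $S_h$ is then analytic into $C[0,A]$. The same holds for $M_h^{ab}$.

Consequently $G_h$ is analytic into $L^2[0,A]$. At $\theta^0$, whose kernels are continuous,
$$DG_h\,\delta=\sum_{a,b}M_h^{ab}\,\delta\phi_{ab}+\mathcal K_h\delta,\tag{S.12}$$
where $\mathcal K_h$ is a bounded operator into $C[0,A]$.

As an operator into $L^2[0,A]$, $\mathcal K_h$ is compact. Indeed, $(\mathcal K_h\delta)(r)=\langle u_r,\delta\rangle$ with $\sup_r\|u_r\|<\infty$. Its squared Hilbert–Schmidt norm is therefore $\int_0^A\|u_r\|^2dr<\infty$.

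*Step 2: finitely many curves suffice.* By Lemma S8, for each $r\in[0,A]$, finitely many of the vectors $(M_{h_k}^{ab}(r))_{a,b}$ span $\mathbb R^{d^2}$. They also span it at nearby lags. By compactness, there is $k_0$ such that the matrix with rows indexed by $k\le k_0$ has full column rank throughout $[0,A]$. This matrix has a continuous left inverse.

Put $\Lambda=(g_k,G_k)_{k\le k_0}$. By (S.12), there is a compact operator $\mathcal K'$ such that
$$\|\delta\|\le C\|D\Lambda(\theta^0)\delta\|+\|\mathcal K'\delta\|.\tag{S.13}$$
Here $\mathcal K'$ also includes the finite-dimensional component $\delta\mu$.

It follows that the null space of $D\Lambda(\theta^0)$ is finite-dimensional. Applying the left inverse to (S.12) shows that each null vector has $\delta\phi$ continuous on $[0,A]$. Set $\delta\phi=0$ on $[A,\infty)$ to obtain a right-continuous version. By Lemma S7, every nonzero null vector is detected by some $Dg_k$. Increasing $k_0$ finitely many times therefore makes $D\Lambda(\theta^0)$ injective, and (S.13) remains valid.

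*Step 3: the Lipschitz bound.* Suppose that unit vectors $\delta_n$ satisfied $D\Lambda(\theta^0)\delta_n\to0$. Along a subsequence, $\mathcal K'\delta_n$ would converge. By (S.13), that subsequence would be Cauchy, and its limit would be a unit null vector. This is impossible, so $\|D\Lambda(\theta^0)\delta\|\ge c\|\delta\|$.

Since $\Lambda$ is continuously differentiable, for every $\epsilon>0$ there is a ball about $\theta^0$ on which
$$\|\Lambda(\theta)-\Lambda(\theta')-D\Lambda(\theta^0)(\theta-\theta')\|\le\epsilon\|\theta-\theta'\|.\tag{S.14}$$
Taking $\epsilon=c/2$ proves Theorem 2. ∎

## S6. Proof of Theorem 3

*Step 1: projection.* Define
$$\mathcal D_J(\theta,\theta')^2=\sum_k2^{-k}\Big\{|g_k(\theta)-g_k(\theta')|^2+\|\Pi_J\{G_k(\theta)-G_k(\theta')\}\|_2^2\Big\}.$$
The series converges uniformly on each $\Theta_d\times\Theta_{d'}$. This is because $g_k\le1$ and each $G_k$ is bounded by the curve with weight $h=1$.

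Let $\theta^0\in\Theta^\circ$, and let $\delta=\theta-\theta'$ with $\theta,\theta'\in\Theta_d$. Taylor's theorem gives $\|(I-\Pi_J)\delta\phi_{ab}\|_2\le CJ^{-s}$. Approximate $M_{h_k}^{ab}$ uniformly by a function constant on each cell. Multiplication by such a function preserves the range of $\Pi_J$, so
$$\|(I-\Pi_J)(M_{h_k}^{ab}\,\delta\phi_{ab})\|_2\le CJ^{-s}+o(1)\|\delta\|\qquad(J\to\infty).$$
Compactness of $\mathcal K_{h_k}$ gives $\|(I-\Pi_J)\mathcal K_{h_k}\|\to0$.

Combine these bounds with (S.12), (S.14) and Theorem 2, and absorb the small multiples of $\|\delta\|$. For $\theta,\theta'$ near $\theta^0$ and large $J$, we obtain
$$\|\theta-\theta'\|\le C\{\mathcal D_J(\theta,\theta')+J^{-s}\}.\tag{S.15}$$

*Step 2: localization.* We claim that there are $c_0,C>0$ with the following property for all large $J$. If $\theta\in\Theta^\circ$, $\theta'\in\Theta_{d'}$ with $d'\le d$, and $\mathcal D_J(\theta,\theta')\le c_0$, then
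$$d'=d,\qquad\operatorname{dist}(\theta,\theta')\le C\{\mathcal D_J(\theta,\theta')+J^{-s}\}.\tag{S.16}$$

Otherwise there is a sequence of violations with $J\to\infty$, $\mathcal D_J\to0$ and $C\to\infty$. By compactness, we may suppose that $d'$ is fixed, $\theta\to\theta^0\in\Theta^\circ$ and $\theta'\to\theta^*$. Then $g_k(\theta^*)=g_k(\theta^0)$ for all $k$, so the two stationary laws agree.

By Theorem 1, the reduction of $\theta^*$ has $d$ types. Thus $d'=d$, and $\theta^*$ is a permutation of $\theta^0$. After permuting, (S.15) contradicts the violations.

*Step 3: stochastic error.* We show that, uniformly over $\Theta_d$,
$$E_\theta R_T(\theta)^2\le CJ/T.\tag{S.17}$$
Couple $Y$ with the stationary process $\bar Y$ by adding the clusters whose immigrants arrive before time $0$. Define $\bar G_k$ as $\hat G_k$, using all events of $\bar Y$ but requiring $t_i\in[0,T]$. Then $E\bar G_k=\Pi_JG_k(\theta)$.

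Rescaling Legendre polynomials gives $\|e_J(r)\|_2^2\le CJ$. Every fixed moment of the cluster size is uniformly bounded on $\Theta_d$. Hence $E\,\bar Y(\mathcal I)^p\le C_p(1+|\mathcal I|)^p$ for every interval $\mathcal I$.

We use the Poisson Poincaré inequality (Last and Penrose (2018), Theorem 18.7). It bounds the variance of a functional by the integral, over an added point, of the mean squared change caused by adding it. Apply it coordinatewise to the Poisson process of clusters.

Put $w=k+A$. A cluster of size $n$ born at $t$ lies in $[t,t+An]$. Adding it changes only terms whose pair lies in $\mathcal I=[t-w,t+An+2w]$. The change in $T\bar G_k$ has norm at most $C\sqrt J\{\bar Y(\mathcal I)+n\}^2$. It vanishes unless $t\in[-An-w,T+w]$. Therefore, for $T\ge1$,
$$E\|\bar G_k-E\bar G_k\|_2^2\le\frac{CJ}{T^2}\sum_a\mu_aE_a\{(T+An+2w)(n+w)^4\}\le\frac{Ck^5J}{T},$$
where $E_a$ refers to a cluster with immigrant type $a$.

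Let $\sigma$ be the last positive event time in the added clusters, or zero if there is none. Then
$$P(\sigma>x)\le\sum_a\mu_a\int_0^\infty P_a(An>x+t)\,dt\le Ce^{-cx}.$$
The sums defining $\hat G_k$ and $\bar G_k$ differ only in terms with $t_i\in[0,\sigma+w]\cup[T-w,T]$. The number of these terms is at most
$$\bar Y([0,\sigma+2w])^2+\bar Y([T-w,T+w])^2.$$
Its second moment is at most $Ck^4$, by the tail bound, the eighth-moment bound and the Cauchy–Schwarz inequality. Hence $E\|\hat G_k-\bar G_k\|_2^2\le Ck^4J/T^2$.

The same argument, with interval lengths in place of numbers of pairs, gives $E|\hat g_k-g_k|^2\le Ck^5/T$. Summing with weights $2^{-k}$ proves (S.17).

*Step 4: the upper bound.* Fix $C_1$ and suppose that $R_T(\theta)\le C_1\sqrt{J/T}$. For large $T$, we have $\hat d\le d$ and
$$\mathcal D_J(\theta,\hat\theta)\le R_T(\theta)+R_T(\hat\theta)\le2(J/T)^{1/4}\le c_0.$$
By (S.16), $\hat d=d$. Then $R_T(\hat\theta)\le R_T(\theta)$, and (S.16) gives
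$$\operatorname{dist}(\hat\theta,\theta)\le C\{2C_1\sqrt{J/T}+J^{-s}\}.$$
Both $\sqrt{J/T}$ and $J^{-s}$ have order $\varepsilon_T$. Markov's inequality and (S.17) prove part (a).

*Step 5: the lower bound.* Choose a nonzero smooth function $\psi\ge0$ supported in $(0,1)$. For $z\in\{0,1\}^J$, add
$$\epsilon J^{-s}\sum_{j=1}^Jz_j\,\psi(Jr/A-j+1)$$
to $\phi^0_{11}(r)$. For a small fixed $\epsilon$ and large $T$, these networks belong to $U$. The Varshamov–Gilbert bound supplies at least $2^{J/8}$ of them at mutual $L^2$ distance at least $c\epsilon J^{-s}$.

A reduced network has no nontrivial automorphism, since the orbits of an automorphism form a lumpable partition. Hence, for large $T$, these distances coincide with $\operatorname{dist}$.

Suppose that two of the networks differ by $f$ in this kernel. Their fully labelled Kullback–Leibler divergence is
$$E\int_0^T\Big\{\lambda_1\log\frac{\lambda_1}{\lambda_1'}-\lambda_1+\lambda_1'\Big\}dt\le B\int_0^TE(\lambda_1-\lambda_1')^2dt\le CT\|f\|_2^2 .$$
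For the last inequality, bound $|\lambda_1-\lambda_1'|$ by $\int|f(t-v)|\,d\bar Y(v)$. This integral has mean at most $C\|f\|_1\le C\sqrt A\|f\|_2$. By the cluster representation and Cauchy–Schwarz, its variance is at most $\sum_a\mu_aE_a(n^2)\|f\|_2^2$.

The divergence is therefore at most $C\epsilon^2TJ^{-2s}\le C\epsilon^2J$. For small $\epsilon$, Fano's inequality (Tsybakov (2009), Theorem 2.5) proves part (b). ∎

## S7. Proof of Theorem 4

Let $\bar g_k$ be the version of $\hat g_k$ computed from all events of the stationary process. It has mean $g_k$. Adding a cluster of size $n$ changes $T\bar g_k$ by at most the length of the part of $[0,T]$ within distance $k$ of the cluster. This length is at most $2kn$, and its integral over the cluster's birth time is at most $2knT$. The Poincaré inequality gives $\operatorname{Var}(\bar g_k)\le Ck^2/T$.

Let $\Xi$ count the events at positive times in clusters born before time $0$. Its mean is finite, because the network is subcritical and the kernels have finite first moments. Moreover, $T|\hat g_k-\bar g_k|\le2k(1+\Xi)$. Thus, at the true parameter,
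$$E\sum_k2^{-k}|\hat g_k-g_k|\le CT^{-1/2}.$$
The minimizer consequently satisfies
$$\sum_k2^{-k}|g_k(\hat\theta)-g_k(\theta^0)|=O_P(T^{-1/2}).$$
Compactness and Theorem 1 give consistency up to a permutation.

By Lemma S6, each $g_k$ is continuously differentiable in $(\mu,\alpha,\beta)$. A parameter direction induces
$$\delta\phi_{ab}(t)=(\delta\alpha_{ab}-\alpha_{ab}\,t\,\delta\beta_{ab})\,e^{-\beta_{ab}t}.$$
This function is continuous and integrable, and it vanishes only if $\delta\alpha_{ab}=\delta\beta_{ab}=0$. By Lemma S7, finitely many of the gradients of the $g_k$ span the parameter space. The corresponding map has a locally Lipschitz inverse, which gives the rate $T^{-1/2}$. ∎
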